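# Shaped Attention Explodes: The Lifetime of the Transformer Covariance SDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shaped attention was designed to give Transformers a stable limit when depth and width grow in proportion. In that limit the token covariance at initialization follows a stochastic differential equation (SDE) with cubic drift. Convergence to this SDE is known only up to exit from bounded sets, and whether its solution exists at all depths has remained open. We settle this question for every positive definite input and every choice of hyperparameters, with or without the feedforward block. With three or more tokens, the solution explodes with positive probability before any prescribed depth-to-width ratio. With two tokens, it can explode exactly when the residual weight satisfies $\gamma^2<1/2$. In the explosive cases, as the temperature $\tau_0$ grows, the total explosion probability is $\Theta(1/\tau_0)$, and the probability over a fixed horizon is log-normal with an exponent that we identify. For the attention-only model, no fixed hyperparameters serve all sequence lengths: some long unit-norm inputs explode arbitrarily early with probability close to one.

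## 1 Introduction

The trainability of a deep network depends on how the covariance of its representations evolves across layers at initialization (Schoenholz et al., 2017). In attention networks this covariance can degenerate quickly, and the gradients of the queries and keys then vanish (Dong et al., 2021; Noci et al., 2022).

The proportional limit, in which depth and width diverge at a fixed ratio, retains the random fluctuations that build up in a finite network (Hanin & Nica, 2020; Li et al., 2022). Noci et al. (2023) obtained such a limit for Transformers. They modified softmax attention so that the covariance converges to the solution of an SDE, and proposed this as a route to stable deep models.

Their theorem has a qualification. The coefficients of the SDE grow superlinearly, so convergence is proved only for processes stopped on leaving a bounded set. They examine stability by simulation and give guidance on hyperparameters, but do not decide whether the solution is global. We determine exactly when it is, and how likely it is to explode otherwise.

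### 1.1 Background: Shaped Attention

Let the rows of $X_\ell\in\mathbb R^{m\times n}$ be $m\ge2$ tokens of width $n$. A shaped attention layer is

$$X_{\ell+1}=\sqrt{1-\gamma^2}\,X_\ell+\frac{\gamma}{\sqrt n}A_\ell X_\ell W^V_\ell,\qquad A_\ell=I+\operatorname{Softmax}\Big(\frac{X_\ell W_\ell^QW_\ell^{K\top}X_\ell^\top}{n\,\tau_0\sqrt{nn_k}}\Big)-\frac1m\mathbf 1\mathbf 1^\top .$$

The weights have independent standard Gaussian entries, and $n_k$ is the key dimension. The hyperparameters are the residual weight $\gamma\in(0,1]$ and the temperature $\tau_0>0$.

The *attention-only model* stacks these layers. The *shaped Transformer* follows each of them by a residual feedforward layer whose leaky ReLU has slopes $1+c_\pm/\sqrt n$. In both models the object of study is $V^{(n)}_\ell=X_\ell X_\ell^\top/n$, with time $t=\ell/n$.

### 1.2 Contribution

Let $\zeta$ be the explosion time of the limiting SDE. Our results are as follows.

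1. **An exact criterion.** The solution is almost surely global if and only if $m=2$ and $\gamma^2\ge1/2$. In every other case, $\mathbb P(\zeta\le T)>0$ for all $T>0$.

2. **Sharp probabilities.** In the explosive cases, $\mathbb P(\zeta<\infty)=\Theta(1/\tau_0)$ as $\tau_0\to\infty$, and we find the exact leading term of $\log\mathbb P(\zeta\le T)$. For two tokens in the attention-only model we give a closed formula.

3. **Long sequences.** In the attention-only model, for any fixed $\gamma,\tau_0,T$, the supremum of $\mathbb P(\zeta\le T)$ over unit-norm inputs tends to one as $m\to\infty$.

**Organization of the paper.** Section 2 discusses earlier work and Section 3 presents the SDE. Section 4 states the theorems, Section 5 applies them to finite networks, and Section 6 lists limitations. The proofs are in the appendices.

**Notations.** Superscripts index matrix entries, $|\cdot|$ is the Euclidean norm, and $e_i$ are the standard basis vectors. For Itô processes $A,B$, we write $\mathsf D[A]$ for the drift and $\mathsf Q[A,B]=d\langle A,B\rangle/dt$. We abbreviate $\mathsf Q[A,A]$ to $\mathsf Q[A]$.

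## 2 Related Work

The closest explosion result is Proposition 3.7 of Li et al. (2022), for multilayer perceptrons with shaped smooth activations. There each diagonal entry of the covariance solves an autonomous scalar SDE, and Feller's test decides explosion. Attention couples the entries, so that reduction is unavailable. Noci et al. (2023) derived the SDE studied here. We know of no earlier proof of explosion or non-explosion for it.

Other depth limits are deterministic. Hayou & Yang (2023) obtain an ordinary differential equation for residual networks by shrinking the residual branch with depth. Geshkovski et al. (2023) study attention with fixed weights, and Castin et al. (2025) find finite-time blow-up in that setting for Gaussian token distributions. Our model has finitely many tokens and fresh random weights in each layer. Its Itô corrections have the same order as its cubic drift, and they can prevent explosion.

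We use several classical methods: scale functions (Karatzas & Shreve, 1991), logarithmic Lyapunov functions (Khasminskii, 2012), the determinant argument for staying positive definite (Bru, 1991), and exponential tilting (Siegmund, 1976).

## 3 Covariance Dynamics of Shaped Attention

### 3.1 Background: The Proportional Limit

Put $\Pi=I-\mathbf 1\mathbf 1^\top/m$ and $C=\Pi V\Pi$, and let $\operatorname{diag}C$ be the vector of diagonal entries of $C$. Define

$$q=\frac{\operatorname{tr}C^2}{m^2},\qquad u=\frac{V\Pi\operatorname{diag}C}{m},\qquad K=\frac{VCV}{m^2},\qquad a=\frac{\gamma^2}{\tau_0^2}.$$

Noci et al. (2023, Theorem 4.2 and Corollary 4.3) prove the following. For every $R$, the process $V^{(n)}_{\lfloor tn\rfloor}$, stopped when its norm reaches $R$, converges weakly in the Skorokhod topology to the correspondingly stopped solution of

$$dV^{\alpha\beta}=\Big[aqV^{\alpha\beta}+\frac a2\big(V^{\alpha\alpha}u^\beta+V^{\beta\beta}u^\alpha\big)+\eta\,\nu(\rho^{\alpha\beta})\sqrt{V^{\alpha\alpha}V^{\beta\beta}}\Big]dt+dM^{\alpha\beta}.\tag{1}$$

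Here $\rho^{\alpha\beta}=V^{\alpha\beta}/\sqrt{V^{\alpha\alpha}V^{\beta\beta}}$ and $\nu(\rho)=\sqrt{1-\rho^2}-\rho\arccos\rho$. The continuous local martingale $M$ satisfies, for symmetric matrices $E,E'$,

$$\mathsf Q[\operatorname{tr}(EM),\operatorname{tr}(E'M)]=2s^2\operatorname{tr}(EVE'V)+4a\gamma^2\operatorname{tr}(EVE'K).\tag{2}$$

The constants are:

- $s^2=\gamma^2(2-\gamma^2)$ and $\eta=0$ for the attention-only model;
- $s^2=\gamma^2(4-\gamma^2)$ and $\eta=\gamma^2(c_+-c_-)^2/(2\pi)$ for the shaped Transformer.

In both cases $s\ge\gamma$. We have carried out the index sums in their formulas, using that their moment tensors equal $S_1^{\alpha i,\beta j}=V^{\alpha\beta}C^{ij}$ and $S_2^{\alpha i}=V^{\alpha\alpha}(\Pi\operatorname{diag}C)^i$.

### 3.2 The SDE in Terms of Tokens

Choose vectors with $V^{\alpha\beta}=\langle x_\alpha,x_\beta\rangle$, and let $\tilde x_\alpha$ be $x_\alpha$ minus their mean. Define their covariance and their *skewness vector* by

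$$\Gamma=\frac1m\sum_\alpha\tilde x_\alpha\tilde x_\alpha^\top,\qquad \mu=\frac1m\sum_\alpha|\tilde x_\alpha|^2\tilde x_\alpha .$$

Then

$$q=\operatorname{tr}\Gamma^2,\qquad u^\alpha=\langle x_\alpha,\mu\rangle,\qquad K^{\alpha\beta}=\langle\Gamma x_\alpha,\Gamma x_\beta\rangle,\qquad 0\preceq K\preceq qV.\tag{3}$$

The skewness term in (1) comes from the second-order Taylor term of the softmax.

We always assume that $V_0$ is positive definite. Results apply to both models unless stated otherwise.

**Proposition 3.1 (Local solution).** *Equation (1) has a solution, unique in law, up to $\zeta=\lim_{R\to\infty}\inf\{t:\operatorname{tr}V_t\ge R\}$. It is positive definite on $[0,\zeta)$.*

By homogeneity, $\sqrt a\,V$ solves (1)–(2) with $a=1$. Raising the temperature is therefore equivalent to shrinking the input.

## 4 Dynamical Properties of the Covariance

### 4.1 Convergence and Explosion Scenarios

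We speak of *explosion* when $\zeta<\infty$, and of *convergence* when $\zeta=\infty$ and $V_t\to0$. Call $(m,\gamma)$ *explosive* if $m\ge3$ or $\gamma^2<1/2$.

**Theorem 4.1 (Explosion criterion).** *Let $\tau_0>0$ and $V_0\succ0$ be arbitrary. If $(m,\gamma)$ is explosive, then $\mathbb P(\zeta\le T)>0$ for every $T>0$. Otherwise $\zeta=\infty$ almost surely.*

Table 1 collects the quantitative statements.

**Table 1.** Explosion probabilities.

| Regime | Result | Reference |
|---|---|---|
| $m=2$, $\gamma^2\ge1/2$ | $\mathbb P(\zeta<\infty)=0$ | Theorem 4.3 |
| $m=2$, $\gamma^2<1/2$, attention only | closed formula | Theorem 4.3 |
| explosive, $\tau_0\to\infty$ | $\mathbb P(\zeta<\infty)=\Theta(1/\tau_0)$ | Theorem 4.5 |
| explosive, $\tau_0\to\infty$ | $\log\mathbb P(\zeta\le T)\sim-\log^2\tau_0/(4s^2T)$ | Theorem 4.5 |
| $m\to\infty$, attention only, worst unit-norm input | $\mathbb P(\zeta\le T)\to1$ | Theorem 4.6 |

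**Remark 1 (Why three tokens).** The skewness vector of two tokens is zero. The term $qV$ then competes only with the noise, and their balance gives the threshold $\gamma^2=1/2$. From three tokens on, a single large token creates skewness in its own direction, and this overcomes the noise for every $\gamma$.

### 4.2 Convergence Scenario

**Theorem 4.2 (Convergence scenario).** *Convergence has positive probability, and its probability is at least $1-4\operatorname{tr}V_0/\tau_0$. On this event, $t^{-1}\log V_t^{\alpha\alpha}\to-s^2$ almost surely. Almost every path that neither converges nor explodes satisfies $\operatorname{tr}V_t\to\infty$.*

The proof is in Appendix A.2. Near zero the attention terms are negligible, and each diagonal entry behaves like a driftless geometric Brownian motion.

### 4.3 Explosion Scenario: $m=2$

**Theorem 4.3 (Two tokens).** *Let $m=2$. Almost every path converges or explodes, and if $\gamma^2\ge1/2$ almost every path converges. In the attention-only model with $\gamma^2<1/2$,*

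$$\mathbb P(\zeta<\infty)=\mathbb P\left(|\mathsf t|\le\frac{V_0^{11}-2V_0^{12}+V_0^{22}}{4\tau_0}\sqrt{\frac{1-2\gamma^2}{2-\gamma^2}}\right),$$

*where $\mathsf t$ has Student's distribution with $1/(2\gamma^2)-1$ degrees of freedom.*

The proof is in Appendix A.4. For two unit tokens with correlation $0.2$, and with $\gamma^2=1/8$ and $\tau_0=1$, the probability is about $0.18$.

**Remark 2 (Small residual weights).** The formula has a positive limit as $\gamma\to0$. A small residual weight slows the dynamics down, but it does not make eventual explosion unlikely.

### 4.4 Explosion Scenario: General $m$

Explosion is driven by one dominant token.

**Lemma 4.4 (A dominant token explodes).** *Let $(m,\gamma)$ be explosive and $\delta>0$. There is a constant $C_\delta$, depending only on $\delta,\gamma,s,\eta$, with the following property. If*

$$Y_0:=\sqrt a\,V_0^{11}\ge C_\delta m\qquad\text{and}\qquad\sum_{\alpha\ge2}V_0^{\alpha\alpha}\le\frac{V_0^{11}}{C_\delta m^4},$$

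*then $\mathbb P(\zeta\le C_\delta m^2/Y_0^2)\ge1-\delta$.*

The proof is in Appendix A.3. The difficulty is that the large token also amplifies the others, at different rates along and across its own direction. We measure their size by a function that weights the transverse components more heavily, and show that it grows more slowly than the large token.

**Theorem 4.5 (Explosion rates).** *Let $v_0=\max_\alpha V_0^{\alpha\alpha}$. For all $T>0$ and $\tau_0\ge2v_0$,*

$$\mathbb P(\zeta\le T)\le m\exp\Big(-\frac{\log^2(\tau_0/2v_0)}{6s^2T}\Big).\tag{4}$$

*Now let $(m,\gamma)$ be explosive, and fix everything except $\tau_0$. There is $c>0$ such that, for all large $\tau_0$,*

$$\frac c{\tau_0}\le\mathbb P(\zeta<\infty)\le\frac{4\operatorname{tr}V_0}{\tau_0}.$$

*Moreover,*

$$\lim_{\tau_0\to\infty}\frac{\log\mathbb P(\zeta\le T)}{\log^2\tau_0}=-\frac1{4s^2T}.$$

The proof is in Appendix A.5. Both rates are the cost for one geometric Brownian motion to grow by a factor of order $\tau_0$.

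### 4.5 Explosion Scenario: $m\to\infty$

For fixed $m$, a high temperature makes explosion rare. This fails uniformly in $m$.

**Theorem 4.6 (Long sequences).** *Consider the attention-only model, and fix $\gamma,\tau_0,T$ and $\delta>0$. For every sufficiently large $m$ there is $V_0\succ0$ with unit diagonal such that $\mathbb P(\zeta\le T)\ge1-\delta$.*

The proof is in Appendix B. Most tokens form two unequal clusters, which supply a nonzero skewness vector. The remaining tokens point in many directions. The noise stretches one of them, and the skewness then drives it into the region of Lemma 4.4.

## 5 Consequences for Finite Networks

### 5.1 Local Convergence Cannot Be Made Global

**Corollary 5.1.** *For all $R,T>0$,*

$$\liminf_{n\to\infty}\mathbb P\Big(\max_{\ell\le Tn}\|V^{(n)}_\ell\|>R\Big)\ge\mathbb P(\zeta\le T).$$

*Hence, if $(m,\gamma)$ is explosive, the unstopped covariance processes are not tight on any interval $[0,T]$.*

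*Proof.* Stop at norm $2R$. The paths whose norm exceeds $R$ somewhere form an open set in the Skorokhod topology. On $\{\zeta\le T\}$ the stopped limit belongs to this set. Apply the portmanteau theorem and Theorem 4.1. ∎

### 5.2 Choosing the Temperature

Fix an explosive pair and an input, and require explosion probability at most $\delta$, with $\delta\to0$. By Theorem 4.5, the temperature needed up to time $T$ is

$$\tau_0=\exp\big((2+o(1))\,s\sqrt{T\log(1/\delta)}\big),$$

and the temperature needed for all times is $\Theta(1/\delta)$.

For unit-norm inputs, (4) shows that $\tau_0=2\exp\big(s\sqrt{6T\log(m/\delta)}\big)$ always suffices. In the attention-only model the temperature must therefore grow with the sequence length, by Theorem 4.6, but growth $m^{o(1)}$ is enough.

## 6 Concluding Remarks

We determined when the covariance SDE of shaped attention is global and how its explosion probability depends on the temperature. The instability for three or more tokens comes from the skewness term generated by the softmax.

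The analysis concerns unmasked attention at initialization. For $m\ge3$ we have not excluded divergence in infinite time, although Theorem 4.2 bounds its probability. Theorem 4.6 uses specially constructed inputs, gives no explicit sequence length, and does not cover the feedforward block. The optimal growth of the temperature in $m$ remains open.

## Appendix A: Dynamics at Fixed Sequence Length

We rescale so that $a=1$. The initial state becomes $\varepsilon V_0$, where $\varepsilon=\gamma/\tau_0$.

### A.1 Preliminaries

Since $K\preceq qV$, equation (2) gives

$$\mathsf Q[\operatorname{tr}(EM)]\le(2s^2+4q)\,(\operatorname{tr}EV)^2\qquad\text{for }E\succeq0.\tag{5}$$

Put $k_\alpha=K^{\alpha\alpha}/V^{\alpha\alpha}$. As $\nu(1)=0$, the diagonal entries satisfy

$$\begin{gathered}\mathsf D[V^{\alpha\alpha}]=(q+u^\alpha)V^{\alpha\alpha},\qquad\mathsf Q[\log V^{\alpha\alpha}]=2s^2+4\gamma^2k_\alpha,\\ \mathsf D[\log V^{\alpha\alpha}]=q+u^\alpha-s^2-2\gamma^2k_\alpha.\end{gathered}\tag{6}$$

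Let $v=\max_\alpha V^{\alpha\alpha}$. From $\operatorname{tr}\Gamma\le v$ and $|\tilde x_\alpha|\le2\sqrt v$ we get

$$0\le k_\alpha\le q\le v^2,\qquad|u^\alpha|\le2v^2.\tag{7}$$

We use two standard facts.

*Exponential inequality.* If $N$ is a continuous local martingale with $N_0=0$, and $\lambda,\theta>0$, then

$$\mathbb P\big(N_t\ge\lambda+\theta\langle N\rangle_t/2\text{ for some }t\big)\le e^{-\theta\lambda}.$$

In particular, $\mathbb P(\sup N\ge x)\le e^{-x^2/2B}$ when $\langle N\rangle\le B$.

*Support theorem* (Bass, 1998, Section I.8). A uniformly elliptic diffusion with bounded coefficients stays in a given tube around a given continuous path from its starting point, over a given time interval, with probability at least $c>0$. The constant depends only on the path, the tube, and the ellipticity and coefficient bounds. By stopping, these bounds are needed only inside the tube.

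**Proof of Proposition 3.1.** On the positive definite cone the coefficients are smooth and (2) is nondegenerate. So there is a unique solution until it leaves all compact subsets of the cone. It remains to bound $\log\det V$ from below on bounded time intervals on which $V$ is bounded.

By (2) and $K\preceq qV$, the entries of $V^{-1/2}\,dM\,V^{-1/2}$ have bounded variation rates. This bounds both the Itô correction and the quadratic variation rate of $\log\det V$. The attention drift contributes $mq+(\operatorname{diag}V)^\top\Pi\operatorname{diag}C/m$, which is bounded.

For $G\sim\mathcal N(0,V)$, the arc-cosine formula (Cho & Saul, 2009) reads

$$\nu(\rho^{\alpha\beta})\sqrt{V^{\alpha\alpha}V^{\beta\beta}}=2\pi\,\mathbb E[(G_\alpha)_+(G_\beta)_+]-\pi V^{\alpha\beta}.$$

The expectation is a positive semidefinite matrix, so the ReLU drift contributes at least $-\pi\eta m$. ∎

### A.2 Convergence Scenario

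**Proof of Theorem 4.2.** Let $f=\sum_\alpha\big(V^{\alpha\alpha}-(V^{\alpha\alpha})^2/s\big)$. While $\operatorname{tr}V\le s/2$, we have $\operatorname{tr}V/2\le f\le\operatorname{tr}V$. By (6) and (7),

$$\mathsf D[f]\le3v^2\operatorname{tr}V-2sv^2\le-sv^2/2.$$

So $f$, stopped when the trace reaches $s/2$, is a nonnegative supermartingale. From a state $V$, this level is reached with probability at most $4\operatorname{tr}V/s$. If it is never reached, then $f$ converges and $\int v^2dt<\infty$, which forces $V_t\to0$. Since $\varepsilon/s\le1/\tau_0$, the probability bound follows.

When $V_t\to0$, the drift of $\log V^{\alpha\alpha}$ tends to $-s^2$ and its variation rate is bounded. This gives the decay rate.

Fix $B>s/8$. While $\operatorname{tr}V\in[s/8,2B]$, its drift is bounded and $\mathsf Q[\operatorname{tr}V]\ge2s^2(\operatorname{tr}V)^2/m$. For large $\lambda$, the process $e^{-\lambda\operatorname{tr}V}$ therefore has drift bounded below by a positive constant there. By optional stopping, every state with trace at most $B$ reaches trace at most $s/8$ with probability at least $e^{-\lambda B}-e^{-2\lambda B}$. From there it converges with probability at least $1/2$.

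Thus the probability of convergence is bounded below on $\{\operatorname{tr}V\le B\}$. By the strong Markov property and Lévy's zero–one law, almost every path that visits this set at arbitrarily late times converges. Let $B\to\infty$ through the integers. ∎

### A.3 A Dominant Token

Write

$$Y=V^{11},\qquad W=\operatorname{tr}V-Y,\qquad r=W/Y.$$

**Proof of Lemma 4.4 for $m\ge3$.** Put

$$p=\frac1m,\qquad q_*=p^2(1-p)^2Y^2\ge\frac{Y^2}{4m^2},\qquad\chi=\frac{1-2p}{p(1-p)}\ge\frac32 .$$

Assume $r\le1$. The symbol $\mathcal E$ stands for any quantity that is $O(\sqrt r\,Y^2+1)$, with a constant depending only on $s$ and $\eta$.

*Step 1: the large token.* Replacing $x_2,\dots,x_m$ by zero moves each $\tilde x_\alpha$ by at most $2\sqrt{rY}$. Hence, with absolute constants,

$$\Gamma=p(1-p)x_1x_1^\top+O(\sqrt r\,Y),\qquad\mu=p(1-p)(1-2p)Yx_1+O(\sqrt r\,Y^{3/2}).\tag{8}$$

By (3), both $q$ and $k_1$ equal $q_*+\mathcal E$, and $u^1=\chi q_*+\mathcal E$. For $\alpha\ge2$ we have $u^\alpha=\mathcal E$ and $K^{1\alpha}=q_*V^{1\alpha}+\mathcal E|x_1||x_\alpha|$. Therefore

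$$\mathsf D[\log Y]=(1+\chi-2\gamma^2)q_*+\mathcal E,\qquad\mathsf Q[\log Y]=4\gamma^2q_*+\mathcal E,\qquad\mathsf D[W]=(q_*+\mathcal E)W.\tag{9}$$

*Step 2: the transverse components.* For $\alpha\ge2$, let $x_\alpha^\perp$ be the component of $x_\alpha$ orthogonal to $x_1$. Put

$$\omega_\alpha=e_\alpha-\frac{V^{1\alpha}}Ye_1,\qquad h_\alpha(V)=|x_\alpha^\perp|^2=V^{\alpha\alpha}-\frac{(V^{1\alpha})^2}Y=\omega_\alpha^\top V\omega_\alpha .$$

Since $e_1^\top V\omega_\alpha=0$, every small symmetric perturbation $E$ satisfies

$$h_\alpha(V+E)=h_\alpha(V)+\omega_\alpha^\top E\omega_\alpha-\frac{(e_1^\top E\omega_\alpha)^2}{Y+E^{11}}.$$

By (2), the variation rate of $e_1^\top dM\,\omega_\alpha$ is at least $\gamma^2K^{11}h_\alpha$. Itô's formula and $0\le\nu\le\pi$ now give

$$\mathsf D[h_\alpha]\le(q-\gamma^2k_1)h_\alpha+(V^{\alpha\alpha}-V^{1\alpha})\langle x_\alpha^\perp,\mu\rangle+2\pi\eta V^{\alpha\alpha}.$$

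We have $|V^{\alpha\alpha}-V^{1\alpha}|\le2|x_1||x_\alpha|$, and the main term of $\mu$ in (8) is orthogonal to $x_\alpha^\perp$. The last two terms are thus $\mathcal EV^{\alpha\alpha}$. For $H=\sum_{\alpha\ge2}h_\alpha\le W$ we obtain

$$\mathsf D[H]\le(1-\gamma^2)q_*H+\mathcal EW.$$

Equation (2) also gives $\mathsf Q[H,Y]=0$, and

$$\mathsf Q[W,Y]=\sum_{\alpha\ge2}\big(2s^2(V^{1\alpha})^2+4\gamma^2V^{1\alpha}K^{1\alpha}\big)=4\gamma^2q_*Y(W-H)+\mathcal EYW.$$

*Step 3: the Lyapunov function.* Let $F=W+3H$, so that $W\le F\le4W$. Expanding $\mathsf Q[\log F-\frac14\log Y]\ge0$ yields

$$\mathsf Q[\log F]\ge2\gamma^2q_*\frac{W-H}F-\frac{\gamma^2q_*}4+\mathcal E.$$

Since $(W+2H)/(W+3H)\ge3/4$, it follows that

$$\mathsf D[\log F]\le q_*-\gamma^2q_*\Big(\frac{W+2H}{W+3H}-\frac18\Big)+\mathcal E\le\Big(1-\frac58\gamma^2\Big)q_*+\mathcal E.$$

Combining this with (9), $\chi\ge3/2$ and $\gamma\le1$, we find

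$$\mathsf D[\log(F/Y)]\le\Big(\frac{11}8\gamma^2-\chi\Big)q_*+\mathcal E\le-\frac{q_*}8+\mathcal E,\qquad\mathsf D[-\log Y]\le-\frac{q_*}2+\mathcal E.$$

The martingale part of $dF$ is $\operatorname{tr}(E\,dM)$ with $E=\sum_{\alpha\ge2}(e_\alpha e_\alpha^\top+3\omega_\alpha\omega_\alpha^\top)\succeq0$, and $\operatorname{tr}EV=F$. By (5), both $\log(F/Y)$ and $-\log Y$ have variation rate at most $16q_*+\mathcal E$.

*Step 4: explosion.* Choose $C_0$, independent of $m$, so that these error terms are at most $q_*/16$ on

$$\mathcal T=\{Y\ge C_0m,\ r\le1/(C_0m^4)\}.$$

On $\mathcal T$ both processes have drift at most $-q_*/16$ and variation rate at most $17q_*$. Put $I_t=\int_0^tq_*$ and apply the exponential inequality with $\theta=1/272$. With probability at least $1-2e^{-\lambda/272}$, until explosion or exit from $\mathcal T$,

$$r_t\le4e^\lambda r_0,\qquad Y_t\ge e^{-\lambda}Y_0e^{I_t/32}.$$

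Choose $\lambda$ so that this probability is at least $1-\delta$. For large $C_\delta$, the two bounds rule out exit from $\mathcal T$. For all $t<\zeta$ we then have

$$I_t'e^{-I_t/16}\ge\frac{e^{-2\lambda}Y_0^2}{4m^2}.$$

The left side has integral at most $16$, so $\zeta\le64e^{2\lambda}m^2/Y_0^2$. ∎

**Proof of Lemma 4.4 for $m=2$.** Here $\mu=0$ and $q=Z^2$, where $Z=|x_1-x_2|^2/4$. Convexity gives $\nu(\rho)\le\pi(1-\rho)/2$, and also $4Z\ge2(1-\rho^{12})\sqrt{V^{11}V^{22}}$. Hence (1) and (2) give

$$Z^3-\frac{\pi\eta}2Z\le\mathsf D[Z]\le Z^3,\qquad\mathsf Q[Z]=2s^2Z^2+4\gamma^2Z^4.\tag{10}$$

Let $\gamma^2<1/2$. For large $Z$, the process $-\log Z$ has drift at most $-(1-2\gamma^2)Z^2/2$ and variation rate at most $3Z^2$. Apply the argument of Step 4 to this single process, with $I_t=\int_0^tZ^2$. It gives $C'_\delta$ such that

$$\mathbb P(\zeta\le C'_\delta/Z_0^2)\ge1-\delta\qquad\text{whenever }Z_0\ge C'_\delta.\tag{11}$$

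Finally, $r\le1/4$ implies $Z\ge Y/16$. ∎

### A.4 Two Tokens and the Explosion Criterion

**Proof of Theorem 4.3.** Define

$$\Psi(z)=\int_0^z\big(1+2\gamma^2y^2/s^2\big)^{-1/(4\gamma^2)}dy.$$

Then $z^3\Psi'+(s^2z^2+2\gamma^2z^4)\Psi''=0$. By (10), which holds for every $\gamma$, the process $\Psi(Z)$ is a nonnegative local supermartingale. It is a local martingale if $\eta=0$. It therefore has a finite limit and finite quadratic variation as $t\uparrow\zeta$. In particular $Z$ has a limit in $[0,\infty]$.

Suppose that this limit is finite. Then $q$ is bounded and $u=0$, so (6) gives $\zeta=\infty$. A positive limit would make the quadratic variation of $\Psi(Z)$ infinite. Hence $q\to0$, and (6) gives $V_t\to0$.

If $\gamma^2\ge1/2$, then $\Psi(\infty)=\infty$, so the limit of $Z$ is almost surely finite.

If $\gamma^2<1/2$, apply (11) at the first time that $Z\ge C'_\delta$. This shows $\mathbb P(Z\to\infty,\zeta=\infty)\le\delta$ for every $\delta$. So explosion coincides almost surely with $Z\to\infty$.

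When in addition $\eta=0$, the martingale $\Psi(Z)$ is bounded, and $\mathbb P(\zeta<\infty)=\Psi(Z_0)/\Psi(\infty)$. The substitution $t=y\sqrt{1-2\gamma^2}/s$ turns the integrand into a multiple of the stated Student density. Insert $Z_0=\varepsilon(V_0^{11}-2V_0^{12}+V_0^{22})/4$ and $s=\gamma\sqrt{2-\gamma^2}$. ∎

**Proof of Theorem 4.1.** The non-explosive case is part of Theorem 4.3. In the explosive case, Lemma 4.4 gives a nonempty open set of positive definite matrices from which explosion occurs within time $T/2$ with probability at least $1/2$. Join the initial state to this set by a segment in the cone. By the support theorem, the set is reached by time $T/2$ with positive probability. ∎

### A.5 Explosion Rates

**Proof of Theorem 4.5.** *Upper bounds.* The bound on $\mathbb P(\zeta<\infty)$ follows from Theorem 4.2.

Let $\varepsilon v_0\le b\le s/2$. Until $v$ reaches $b$, each $\log V^{\alpha\alpha}$ has nonpositive drift and variation rate at most $2s^2+4b^2$, by (6) and (7). The exponential inequality and a union bound give

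$$\mathbb P(\zeta\le T)\le m\exp\Big(-\frac{\log^2(b/\varepsilon v_0)}{4(s^2+2b^2)T}\Big).$$

Taking $b=s/2$ proves (4). Letting $\tau_0\to\infty$ and then $b\to0$ gives the upper half of the limit.

*Lower bounds.* Fix $0<T'<T$ and put $\Delta=(T-T')/3$. Choose $R$ and $\bar r\le1$ with two properties:

- From $Y=R$ and $r\le\bar r$, explosion occurs within time $\Delta$ with probability at least $1/2$. This is possible by Lemma 4.4.
- We have $u^1\ge0$ whenever $r\le\bar r$. This follows from (8) if $m\ge3$, and from $u=0$ if $m=2$.

Set $r'=\bar re^{-16R^2/s^2}/9$.

*Step 1: entering a narrow cone.* The process $V/\varepsilon$ starts at $V_0$ and solves (1) with $a=\varepsilon^2$. Its coefficients are locally bounded and elliptic, uniformly in $\varepsilon\le1$. By the support theorem, $V$ reaches $\{\varepsilon<Y<2\varepsilon,\ r<r'\}$ by time $\Delta$ with probability at least some $c_0>0$ independent of $\varepsilon$. Restart the clock there, and put

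$$L=\log(R/Y_0)=\log\tau_0+O(1),\qquad\sigma=\inf\{t:Y_t=R\text{ or }r_t=\bar r\}.$$

*Step 2: tilting.* Let $N$ be the martingale part of $\log Y$, stopped at $\sigma$. Its variation rate is bounded independently of $\varepsilon$. Given $\theta\ge1$ and a finite horizon $t_1$, define $\mathbb P_\theta$ by the density $\exp(\theta N_{t_1}-\theta^2\langle N\rangle_{t_1}/2)$. By Girsanov's theorem, before $\sigma\wedge t_1$ the new drifts satisfy

$$\mathsf D_\theta[\log Y]=q+u^1+(\theta-\tfrac12)\mathsf Q[\log Y]\ge\theta s^2,\tag{12}$$

$$\frac{\mathsf D_\theta[r]}r=\frac{\mathsf D[W]}W-\frac{\mathsf D[Y]}Y+(\theta-1)\big(\mathsf Q[\log W,\log Y]-\mathsf Q[\log Y]\big)\le4\theta Y^2.$$

The last inequality uses (5)–(7) with $v=Y$.

Put $J_t=\theta\int_0^{t\wedge\sigma}Y^2$. By (12), $\mathsf D_\theta[Y^2]\ge2\theta s^2Y^2$, so $\mathbb E_\theta J_{t_1}\le R^2/(2s^2)$. Also, $r_{t\wedge\sigma}e^{-4J_t}$ is a $\mathbb P_\theta$-supermartingale. Markov's inequality and the maximal inequality each fail with probability at most $1/8$ in the following event:

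$$J_{t_1}\le4R^2/s^2\qquad\text{and}\qquad\sup_{t\le t_1\wedge\sigma}r_t\le8r'e^{16R^2/s^2}<\bar r.\tag{13}$$

So (13) has $\mathbb P_\theta$-probability at least $3/4$.

Let $\mathcal S=\{\sigma\le t_1,\ Y_\sigma=R\}$. On $\mathcal S$ we have $N_\sigma-\langle N\rangle_\sigma/2\le L$, because $q+u^1\ge0$. Since $\langle N\rangle_\sigma\ge2s^2\sigma$,

$$\frac{d\mathbb P_\theta}{d\mathbb P}\le\exp\big(\theta L-\theta(\theta-1)s^2\sigma\big)\qquad\text{on }\mathcal S.\tag{14}$$

*Step 3: infinite horizon.* Take $\theta=1$. By (12), $\mathbb P_1(\sigma\le t_1)\to1$ as $t_1\to\infty$. So $\mathbb P_1(\mathcal S)\ge1/2$ for large $t_1$, and (14) gives $\mathbb P(\mathcal S)\ge e^{-L}/2$. With Step 1 and the choice of $R$, we obtain $\mathbb P(\zeta<\infty)\ge c_0\varepsilon/(4R)$.

*Step 4: finite horizon.* Take $\theta=L/(2s^2T')$ and $t_1=T'+\Delta$. The drift in (12) equals $(2\theta-1)s^2+O(\theta Y^2)$. By (13) and the exponential inequality, there is an event of $\mathbb P_\theta$-probability at least $1/2$ on which (13) holds and

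$$\log(Y_t/Y_0)=Lt/T'+O(1)\qquad\text{for all }t\le t_1\wedge\sigma.$$

For large $L$, this event implies $\mathcal S$ and $\sigma=T'+O(1/L)$. By (14),

$$\mathbb P(\mathcal S)\ge\exp\Big(-\frac{L^2}{4s^2T'}-O(L)\Big).$$

The three stages take total time at most $\Delta+t_1+\Delta=T$. Let $\tau_0\to\infty$ and then $T'\uparrow T$. ∎

## Appendix B: Long Sequences

In this appendix $\eta=0$, and $a$ has its original value.

### B.1 Separating the Noise from the Skewness

Take a positive definite $N\times N$ matrix $g$, vectors $\xi_\alpha\in\mathbb R^N$, and weights $w_\alpha\ge0$ that sum to one. Let $\tilde\xi_\alpha$ be $\xi_\alpha$ minus the weighted mean, and put

$$\Gamma_0=\sum_\alpha w_\alpha\tilde\xi_\alpha\tilde\xi_\alpha^\top,\qquad\mu_0=\sum_\alpha w_\alpha(\tilde\xi_\alpha^\top g\tilde\xi_\alpha)\tilde\xi_\alpha,\qquad q=\operatorname{tr}\big((g\Gamma_0)^2\big).$$

Consider the system

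$$dg=aq\,g\,dt+dM,\qquad g_0=I,\qquad\xi_\alpha'=\frac a2(\xi_\alpha^\top g\xi_\alpha)\,\mu_0.\tag{15}$$

Here $M$ obeys (2), with $V$ replaced by $g$ and $K$ replaced by $g\Gamma_0g\Gamma_0g\preceq qg$. For equal weights, Itô's formula and (3) show that $V^{\alpha\beta}=\xi_\alpha^\top g\xi_\beta$ solves (1)–(2).

We use four properties of (15).

- **(a)** On a bounded time interval on which $q$ is bounded, $g$ stays bounded and uniformly positive definite. Indeed, $\log\operatorname{tr}g$ and $\log\det g$ then have bounded drifts and variation rates.
- **(b)** The coefficients are smooth in the state and the weights. Hence the probability of entering an open set before a given time is lower semicontinuous in the initial state and the weights.
- **(c)** If a subspace initially contains all tokens of positive weight, it always contains them. These tokens and the restriction of $g$ solve (15) on that subspace, so their law does not depend on $N$.
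- **(d)** Equal tokens stay equal, and may be merged by adding their weights.

### B.2 Proof of Theorem 4.6

It suffices to obtain $\mathbb P(\zeta\le3T)\ge1-9\delta$ for all sufficiently small $T$.

*Step 1: some token of weight zero blows up.* Start two *host* tokens at $e_1,e_2$, with weights $1/3,2/3$. Put $d=e_1-e_2$. By (15), $\xi_1-\xi_2=D_td$ with $D_t>0$, and

$$\frac a2\mu_0=c_td,\qquad c_t=\frac a{27}D_t^3\,d^\top g_td>0.$$

Fix a small compact neighborhood of the initial state of the host system on $\operatorname{span}(e_1,e_2)$, and let $\sigma_0$ be its exit time. Before $\sigma_0$, the quantity $q$ is bounded and $c_t\ge c>0$. For small $T$ we have $\mathbb P(\sigma_0>T)\ge1-\delta$. None of this depends on $N$.

A token of weight zero started at $z$ equals $z+\theta_td$, where

$$\theta'=c_t\,(z+\theta d)^\top g_t(z+\theta d),\qquad\theta_0=0.\tag{16}$$

Let $\zeta(z)$ be its blow-up time.

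For $i\ge3$, the law of $e_i^\top g_td$ up to $\sigma_0$ is independent of $i$ and $N$, by (c). Its variation rate is positive. By the occupation time formula, there is $t_0\in(0,T/2)$ with

$$\mathbb P(e_3^\top g_{t_0}d=0,\ t_0<\sigma_0)=0.$$

Consider the event that $t_0<\sigma_0$ and more than half of these $N-2$ coordinates have modulus below $b$. By Markov's inequality its probability is at most $2\,\mathbb P(|e_3^\top g_{t_0}d|<b,\ t_0<\sigma_0)$, which tends to zero with $b$. Hence $|g_{t_0}d|\to\infty$ in probability on $\{t_0<\sigma_0\}$ as $N\to\infty$.

Take $z=g_{t_0}d/|g_{t_0}d|$, and represent $g_t$ on $\operatorname{span}(z,d)$ in a $g_{t_0}$-orthonormal basis. While this matrix is near the identity and $t_0\le t<\sigma_0$, its drift and variation rates are bounded independently of $N$. So there is $h\in(0,T/2)$, independent of $N$, with the following property. Outside an event of probability $\delta$, we have $g_t\succeq g_{t_0}/2$ on this span for $t_0\le t\le(t_0+h)\wedge\sigma_0$.

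On that interval, put $\varphi=|g_{t_0}d|+\theta\,d^\top g_{t_0}d$. Equation (16) and the Cauchy–Schwarz inequality give $\varphi'\ge c\varphi^2/2$. Since $\theta\ge0$, blow-up occurs by time $t_0+2/(c|g_{t_0}d|)$, provided that this time lies in the interval.

Fix $N$ large. With probability at least $1-3\delta$, we have $\sigma_0>T$ and $\zeta(z)<T$ for some unit vector $z$.

*Step 2: finitely many tokens suffice, without ties.* Fix a realization with $\sigma_0>T$. The Riccati equation (16) is solved by $\theta=f_1/f_2$, where $(f_1,f_2)(0)=(0,1)$ and

$$f_1'=c_t\big((z^\top gd)f_1+(z^\top gz)f_2\big),\qquad f_2'=-c_t\big((d^\top gd)f_1+(z^\top gd)f_2\big).$$

So $\zeta(z)$ is the first zero of $f_2$. At a zero we have $f_1\ne0$ and hence $f_2'\ne0$. The set $\{z:\zeta(z)<T\}$ is therefore open.

For fixed $t\le T$, the value $f_2(t)$ is real analytic in $z$. It is nonzero at $z=e_1$, because that token follows the first host. So $\{z:\zeta(z)=t\}$ is a null subset of the unit sphere.

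Draw $k$ *probes* independently and uniformly from the sphere. Almost surely no two blow up at the same time before $T$. For large $k$, with probability at least $1-4\delta$, we have $\sigma_0>T$ and a unique first probe blows up before $T$. By Fubini's theorem, fix deterministic unit probes with this property.

*Step 3: giving the probes weight.* Write the exploding probe as $\xi=y\hat\xi$ with $|\hat\xi|=1$, and put $\hat d=d/|d|$. Call $g$ together with the other $k+1$ tokens the *background*.

With probability at least $1-5\delta$, the event of Step 2 holds and the background stays, until the blow-up, in a fixed compact set $\mathcal K$ on which $g\succ0$ and $\xi_1-\xi_2$ is a positive multiple of $d$. Also $\langle\hat\xi,\hat d\rangle>0.9$ once $y\ge10$, since $\xi=z+\theta d$ with $\theta\ge0$.

Let $\mathcal K_\epsilon$ be the open $\epsilon$-neighborhood of $\mathcal K$. Let $\mu_h$ be the value of $\mu_0$ computed from the hosts alone, with weights $1/3,2/3$. Fix $\epsilon$ so small that on $\mathcal K_{2\epsilon}$ the matrix $g$ is uniformly positive definite and

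$$|\mu_h-\beta\hat d|\le\beta/100$$

for some $\beta$ in a fixed compact subset of $(0,\infty)$.

Now give each probe weight $1/m$. Give the first host weight $\lfloor(m-k)/3\rfloor/m$, and the second host the remainder. Fix $U\ge10$. By (b), for large $m$, with probability at least $1-6\delta$ the system enters before time $T$ the open set where some probe satisfies

$$U<y<2U,\qquad\langle\hat\xi,\hat d\rangle>0.9,\qquad\text{background}\in\mathcal K_\epsilon.$$

*Step 4: the probe becomes dominant.* Restart the clock at such a state. Stop at the first time $\sigma$ at which $y=m^3$, or $\langle\hat\xi,\hat d\rangle=0.8$, or the background leaves $\mathcal K_{2\epsilon}$. The constants below do not depend on $U$ or $m$.

Put $w=1/m$, and let $\xi^\circ$ be $\xi$ minus the weighted mean of the other tokens. Expanding around that mean gives

$$\mu_0=\mu_h+w(1-w)(1-2w)(\xi^{\circ\top}g\xi^\circ)\,\xi^\circ+O(wy)=\mu_h+\lambda\hat\xi+O(y^2/m),$$

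where $\lambda\asymp y^3/m$. Also $q=O(1+y^4/m^2)$. For large $U$, equation (15) therefore gives $y'\asymp y^2(1+y^3/m)$. Changing variables from $t$ to $y$, we obtain

$$\int_0^\sigma\Big(1+\frac{y^3}m\Big)dt=O\Big(\frac1U\Big),\qquad\int_0^\sigma(1+q)\,dt=O\Big(\frac1U+\frac{\log m}m\Big).\tag{17}$$

By the first bound, $\sigma=O(1/U)$ and the other tokens move by $O(1/U)$. The second bound controls the total drift and quadratic variation of $g$. Choosing $U$ and then $m$ large, the background moves by less than $\epsilon$ with probability at least $1-\delta$.

For the direction, we have

$$\frac d{dt}\langle\hat\xi,\hat d\rangle=\frac{a\,\xi^\top g\xi}{2y}\Big(\langle\mu_0,\hat d\rangle-\langle\mu_0,\hat\xi\rangle\langle\hat\xi,\hat d\rangle\Big).$$

The term $\lambda\hat\xi$ cancels. The term $\mu_h$ contributes a positive amount when $0.8\le\langle\hat\xi,\hat d\rangle\le0.9$. The remainder is $O(y^3/m)$, and its integral is $O(1/U)$ by (17). So the value $0.8$ is not reached when $U$ is large.

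Thus, with probability at least $1-7\delta$ in total, some probe reaches $y=m^3$ before time $2T$ with background in $\mathcal K_{2\epsilon}$.

*Step 5: conclusion.* By (c) and (d), we may regard the system as $m$ equally weighted tokens in $\mathbb R^m$. At the time just found, one diagonal entry of $V$ is of order $m^6$, and the others sum to $O(m)$. For large $m$, the hypotheses of Lemma 4.4 then hold strictly, up to relabeling, and its time bound is below $T$. These conditions define an open set.

By (b), we can perturb the initial tokens to linearly independent unit vectors so that this set is still entered before time $2T$ with probability at least $1-8\delta$. The resulting $V_0$ is positive definite with unit diagonal. The strong Markov property and Lemma 4.4 give $\mathbb P(\zeta\le3T)\ge1-9\delta$. ∎
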